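# The Bit-Flip Threshold of Weisfeiler-Leman Expressivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit-flip attacks corrupt the stored weights of a Graph Neural Network (GNN). Existing theory bounds the number of flips that make one layer non-injective, but does not say how many flips a network can survive. We determine this number up to constant factors. For Graph Isomorphism Networks of sufficiently large width $m$ and fixed numerical precision, on graphs of maximum degree $\Delta$, the expressivity of the Weisfeiler-Leman (WL) test can be maintained under $\Theta(m^2/\Delta)$ adversarial flips in every layer, and no more. The threshold does not depend on the size of the graphs or the number of WL colors. It is attained by a single recurrent ReLU network of fixed width and precision, which works on graphs of all sizes at polynomial depth. The construction does not use injective layers. It runs a finite automaton that uses the input graph as its memory and writes a description of the graph into the layer-wise readout.

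## 1 INTRODUCTION

GNNs are applied to molecules, proteins and medical records, often in quantized form. Their weights are stored in memory that an attacker may be able to alter, and a few well-chosen bit flips can ruin a model (Rakin et al., 2019). One way to do so is to destroy the model's *expressivity*, its ability to tell nodes and graphs apart (Kummer et al., 2024).

Kummer, Gansterer and Kriege (2025) began the theory of such attacks. They show that $\mathcal O(d\cdot m\cdot b)$ flips make a layer with $m$ neurons and $b$-bit weights merge two inputs that differ in $d$ coordinates. They refine this bound in terms of WL colors, homophily, feature encoding and activation function. Their bounds leave two gaps. They give no number of flips that is guaranteed to be harmless. They also concern injectivity, which, as the authors stress, is only a sufficient condition for expressivity. We therefore ask how many flips the best network can survive, and which property of the graphs decides this number.

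**Related Work** Message passing is at most as expressive as WL, and suitable networks attain this bound (Xu et al., 2019; Morris et al., 2019). Aamand et al. (2022) use messages of $\mathcal O(\log n)$ bits on $n$-node graphs, and show that this is optimal when WL is simulated iteration by iteration. Constant width suffices if activations are exact real numbers (Amir et al., 2023; Bravo et al., 2024), even with integer weights if Schanuel's conjecture holds (Kojelis and Lutz, 2026). The closest result is that of Rosenbluth and Grohe (2025). Their recurrent ReLU networks compute all computable WL-invariant node functions, given $n$ as an input and activations of growing bit length. In all these constructions, the information held by a node grows with the graph, and the weights are assumed intact.

Protecting a computation by repetition goes back to von Neumann (1956). Later work treats faulty neural networks (El Mhamdi and Guerraoui, 2017; Raviv et al., 2020) and adversarial faults in circuits (Anshu et al., 2026).

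We also borrow from distributed computing. Anonymous networks can compute their quotient graph when memory may grow (Angluin, 1980; Boldi and Vigna, 2002). Bacquey (2017) elects a class of equivalent cells with finite memory on periodic grids. Afek et al. (2018) use distance-two colorings to turn a network into a tape, given randomness and a designated node. Blin et al. (2025) spread a counter over the nodes of a rooted network. Czerner et al. (2021) simulate weak forms of broadcast and absence detection by finite automata.

**Contribution** We prove that the largest tolerable fraction of flipped bits per layer is $\Theta(1/\Delta)$. The defense (Theorem 1) is one finite network for all graphs of maximum degree $\Delta$. The matching attack (Theorem 2) works at every width and depth. The main step is Theorem 3: a deterministic finite automaton, with no identifiers, leader or knowledge of $n$, recovers all WL information in polynomial time.

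### 1.1 Preliminaries

Graphs are finite, simple and undirected, with node labels from $\{1,\dots,g\}$. For $\Delta\ge3$, let $\mathcal G_\Delta$ be the class of graphs of maximum degree at most $\Delta$. We fix $g$, a weight width $b\ge2$ and an activation width $a\ge1$. All constants depend only on $a$, $b$ and $g$.

**The Weisfeiler-Leman Algorithm** WL starts from the labels. In each iteration it replaces a node's color by the pair of that color and the multiset of its neighbors' colors. Two nodes, possibly of different graphs, are *WL-equivalent* if their colors agree in every iteration. Two graphs are WL-equivalent if their multisets of colors agree in every iteration. Deterministic message passing gives WL-equivalent nodes equal states.

A partition $P_1,\dots,P_k$ of the nodes is *equitable* if all nodes of $P_i$ have the same label and the same number $d_{ij}$ of neighbors in $P_j$. Its *quotient* consists of these labels and the matrix $(d_{ij})$.

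**Fact 1.** *If $G$ and $H$ have equitable partitions with the same quotient, then nodes in corresponding cells are WL-equivalent. If $G$ and $H$ are also connected and of equal order, they are WL-equivalent.*

The first part follows by induction on the iterations. The second holds because the equations $|P_i|d_{ij}=|P_j|d_{ji}$ determine the cell sizes of a connected graph up to a common factor.

**Quantized Graph Isomorphism Networks** A GIN of width $m$ (Xu et al., 2019) encodes the label of $v$ as a vector $\mathbf h_v^{(0)}$ and applies a sequence of layers

$$\mathbf h_v^{(k)}=\mathrm{MLP}^{(k)}\Big(\lambda\,\mathbf h_v^{(k-1)}+\sum_{u\in N(v)}\mathbf h_u^{(k-1)}\Big),$$

where $\lambda=1+\epsilon\ge0$ is fixed. It is *recurrent* if the sequence repeats one finite block of layers forever. The embeddings at depth $T$ are the usual concatenations

$$\mathbf h_v=\big\Vert_{k=0}^{T}\mathbf h_v^{(k)},\qquad \mathbf h_G=\big\Vert_{k=0}^{T}\sum_{v\in V(G)}\mathbf h_v^{(k)}.$$

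Each MLP is a composition of maps $\sigma\circ\mathbf W$, where $\mathbf W$ is an $m\times m$ matrix of $b$-bit two's complement integers. Sums are accumulated exactly. The activation $\sigma$ acts on each channel separately. The *$a$-bit ReLU* is

$$z\mapsto\min\{2^a-1,\ \lfloor\max(z,0)/\theta\rfloor\},$$

with a fixed scale $\theta>0$ for each channel. An activation *has $q$ steps* if the real line splits into at most $q$ intervals on which it is constant. When quantized to $a$ bits, ReLU, Sigmoid and SiLU all have $2^{a+1}$ steps.

## 2 THE BIT-FLIP THRESHOLD

**Definition 1** (Attack). A *$t$-attack* flips at most $t$ weight bits in every layer, with full knowledge of the network. The corrupted layers are then used at all nodes of all graphs. In a recurrent network, the flips may be chosen afresh for each pass through the block.

This includes an attacker who flips $t$ stored bits once. Input features, $\lambda$ and the scales are not attacked.

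**Definition 2** (WL-completeness). A network is *WL-complete on $\mathcal G_\Delta$ at depth $T(n)$* if the following holds at that depth for all $n$ and all $G,H\in\mathcal G_\Delta$ with at most $n$ nodes.

1. Nodes $u\in V(G)$ and $v\in V(H)$ satisfy $\mathbf h_u=\mathbf h_v$ if and only if they are WL-equivalent.
2. If $G$ and $H$ are connected, then $\mathbf h_G=\mathbf h_H$ if and only if they are WL-equivalent.

By the first condition, the multiset of node embeddings distinguishes all graphs that WL distinguishes, connected or not.

**Theorem 1** (Defense). *There are constants $c,C>0$ such that, for all $\Delta\ge3$ and $m\ge C\Delta$, there is a recurrent GIN of width $m$ that is WL-complete on $\mathcal G_\Delta$ at depth $(n\Delta)^C$ after every $(cm^2/\Delta)$-attack. It has two-layer MLPs, $a$-bit ReLU activations, and a block of at most $\Delta^C$ layers.*

**Theorem 2** (Attack). *Consider any GIN of width $m$ whose activations have $q$ steps, and let*

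$$t=2qb\,m\lceil m/(\Delta-1)\rceil .$$

*There is a $t$-attack after which $K_{\Delta,\Delta}$ and $K_{\Delta,\Delta}$ minus a perfect matching, with all labels equal, have the same node and graph embeddings at every depth.*

These two graphs are connected, and WL separates them in its first iteration. For fixed precision and $m\ge C\Delta$, the two theorems match: **the threshold is $\Theta(m^2/\Delta)$ flips per layer**, out of $2bm^2$ bits.

We now describe the two parts of the defense. All proofs are in Appendix A.

### 2.1 Expressivity Without Injectivity

A layer of fixed width and precision has finitely many outputs, while the number of WL colors is unbounded. Injective layers are therefore not available. We replace them by an algorithm.

An *automaton* has $\Delta^{\mathcal O(1)}$ states. A node's initial state depends on its label. In each synchronous step, a node in state $s$ counts its neighbors in each of $\mathcal O(1)$ sets of states, which may depend on $s$. Its next state is a function of $s$ and these counts. We view a state as a constant number of registers. A one-bit register stores a set of nodes.

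**Theorem 3** (A finite automaton that matches WL). *For every $\Delta$ there is an automaton such that the following holds for graphs in $\mathcal G_\Delta$ with at most $n$ nodes, with $T=(n\Delta)^{\mathcal O(1)}$.*

1. *Two nodes with the same states at all times up to $T$ are WL-equivalent.*
2. *Two connected graphs with the same multisets of states at all times up to $T$ are WL-equivalent.*

We pass through two stronger models. In a *query automaton*, one register holds the *queried set*, and each transition may also depend on whether this set is empty. All nodes can then run identical copies of a finite control, driven by the answers. The control may print letters and may halt.

**Lemma 1** (Computing a quotient with queries). *There are a constant $C_1$ and, for every $\Delta$, a query automaton with the following properties on every connected $G\in\mathcal G_\Delta$.*

1. *For every nonempty $B\subseteq V(G)$, within $(\Delta|B|)^{C_1}$ steps it halts or queries a nonempty set disjoint from $B$.*
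2. *It prints one word, which encodes the quotient of an equitable partition $P_1,\dots,P_k$ row by row. The word begins with a letter $\#$ that does not occur again. A register marks $P_i$ while row $i$ is printed. Throughout the printing, a register $Z$ marks $P_1$, and this set has been queried before.*

Taking $B=V(G)$ shows that the automaton halts. Taking $B$ to be a ball shows that a long run must find a set that is far from some node. The distance layers around such a set can store a counter. A longer counter allows a longer run and lets queries be answered over a greater distance.

To make this precise, we use an *announcing automaton*. Some of its states carry an announcement from an alphabet of constant size. A run is *consistent* if simultaneous announcements always agree. If some node announces, all nodes take a step, which may depend on the announcement. If no node announces, the run stops.

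**Lemma 2** (Removing the queries). *There is an announcing automaton whose run on every connected $n$-node graph in $\mathcal G_\Delta$ is consistent and stops after $(n\Delta)^{\mathcal O(1)}$ steps. The run consists of phases. Each phase simulates the automaton of Lemma 1 from its initial state, possibly with wrong answers.*

*In the last phase, all answers are right and the simulation halts. Moreover, for some $K$, every nonempty set queried in that phase is within distance $K$ of every node, and at least $K$ steps of that phase precede its first simulated step.*

Announcements can be implemented by message passing, because a node may simply wait until one arrives. This leads to Theorem 3.

### 2.2 Robust Layers

A *program* is a fixed sequence of instructions, executed at all nodes on one-bit registers. One register $x$ is the *message*. There are two kinds of instruction.

- A *gate* sets one register to a constant, to a copy or negation of a register, or to the AND or OR of two distinct registers.
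- A *test*, with a parameter $1\le j\le\Delta$, sets $x\leftarrow x\wedge[\text{at least } j \text{ neighbors have } x=1]$.

**Lemma 3** (Robust execution). *Let a program have $\mathcal O(\log\Delta)$ registers and let $m\ge C\Delta$. The program can be translated into GIN layers of the kind in Theorem 1, at most two per instruction, with a block of channels for each register. After any $(cm^2/\Delta)$-attack, in every layer, more than half of the channels of each block equal $2^a-1$ times the value of its register. These channels are the same at all nodes of all graphs in $\mathcal G_\Delta$.*

The proof relies on weight sharing. A damaged channel is the same channel at every neighbor, so aggregation does not increase the number of damaged channels.

### 2.3 Special Cases

**Graphs of Unrestricted Degree** Apply Theorem 1 with $\Delta=n-1$ and Theorem 2 with $\Delta=\lfloor n/2\rfloor$. On the class of all graphs with at most $n\ge6$ nodes, and for $m\ge Cn$, the threshold is $\Theta(m^2/n)$.

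**Activations and Homophily** Kummer et al. (2025) find ReLU networks and homophilous data especially vulnerable. Neither vulnerability is unavoidable. ReLU attains the threshold, quantized Sigmoid and SiLU cannot exceed it by more than a constant factor, and Theorem 1 holds at every level of homophily.

**Feature Encoding** Their recommendation of dense input features is essential. With one-hot features, $gmb$ flips erase the labels in the first layer. Our input features repeat each bit across a block of channels.

**Predictions** On a finite dataset, the guarantee extends to the output of the last layer.

**Corollary 1** (Robust node classification). *Let $D\subset\mathcal G_\Delta$ have $N$ nodes in total, with binary targets that agree on WL-equivalent nodes. For $m\ge C\Delta$, there is a GIN of width $m$ and depth $(N\Delta)^{\mathcal O(1)}$ for which a majority vote over fixed channels of the last layer returns every target, after every $(cm^2/\Delta)$-attack.*

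**Disconnected Graphs** The restriction in the second part of Definition 2 is necessary, even without an attack.

**Proposition 1** (Connectivity is needed for the sum readout). *For every recurrent GIN with integer input features and $a$-bit ReLU, there are two graphs in $\mathcal G_3$ that WL distinguishes and whose graph embeddings agree at every depth.*

## 3 CONCLUSION

At fixed precision, the maximum degree determines, up to constant factors, the fraction of weight bits per layer that a maximally expressive GIN can afford to lose. Graph size and the number of WL colors can be paid for entirely in depth.

The result is asymptotic, and our network is too deep to be practical. The gap between the constants in Theorems 1 and 2 grows exponentially with the activation width $a$, so the dependence on $a$ remains open. Theorem 2 also chooses its flips separately for each layer. We do not know whether a recurrent network can tolerate more when the same flips must be used in every pass.

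## A PROOFS

### Proof of Lemma 1

The automaton keeps a nonempty set $Z$, initially $V=V(G)$. It also keeps an auxiliary coloring $\kappa:V\to\{1,\dots,\Delta^2\}$, initially constant. In this proof, "color" refers to $\kappa$. For a set $X$ and a color $e$, we use the following terms.

- $X\cdot e$ is the set of nodes of color $e$ with a neighbor in $X$.
- $X$ is *uniform* if it is nonempty and its nodes agree in label, color and number of neighbors of each color.
- $S(X)$ is the set of nodes that have two neighbors of equal color, exactly one of which lies in $X$.
- $X$ is *clean* if $S(X)=\emptyset$.

By looping over labels, colors and counts, the automaton can compute $S(X)$ in $\Delta^{\mathcal O(1)}$ steps. Within the same bound, given a nonempty $X$, it can either confirm that $X$ is uniform and read its common values, or produce a nonempty proper subset of $X$. One query tests whether two stored sets are equal, or whether they meet.

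**Claim.** *Let $P$ be uniform and clean, with color $p$, and let $Q=P\cdot e$ be nonempty. Then $Q\cdot p=P$. Moreover, if $X$ is clean and $\emptyset\ne X\subsetneq Q$, then $\emptyset\ne X\cdot p\subsetneq P$.*

By uniformity, every node of $P$ has a neighbor of color $e$, so $P\subseteq Q\cdot p$. Every node of $Q$ has a neighbor in $P$. Since $P$ is clean, all its neighbors of color $p$ lie in $P$. Hence $Q\cdot p=P$, and $X\cdot p$ is a nonempty subset of $P$. Take $y\in Q\setminus X$ and a neighbor $w\in P$ of $y$. If $w$ had a neighbor in $X$, then $w\in S(X)$. Thus $w\notin X\cdot p$, which proves the claim.

*Checking a set.* To *check* $X$, query $S(X)$. If it is empty, continue. Otherwise recolor as follows and abandon the current attempt (defined below).

First add $\Delta^2$ to the color of every node of $X$. Then, for each $e=\Delta^2+1,\dots,2\Delta^2$, loop over $f=1,\dots,\Delta^2$. At stage $(e,f)$, every node of color $e$ that has no common neighbor with a node of color $f$ takes color $f$.

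A node shares neighbors with at most $\Delta(\Delta-1)$ other nodes, and each of them blocks at most one value of $f$. So all colors return to $\{1,\dots,\Delta^2\}$. Differently colored nodes with a common neighbor remain differently colored throughout. Hence the number of colors in $N(v)$ never decreases, and it increases for every $v\in S(X)$.

*Attempts.* An attempt starts with no cells and grows a rooted tree of disjoint, uniform, clean sets, called *cells*. Its first *candidate* is $Z$, which is to be the root. Every later candidate has the form $P\cdot e$ for a cell $P$, its parent. A candidate $Q$ is processed as follows.

1. Check $Q$.
2. If $Q$ is not uniform, take $\emptyset\ne X\subsetneq Q$, put $R=Q$, and go to step 5.
3. If $Q$ meets a cell $Q'$, put $X=Q\cap Q'$. Since $Q$ is not a cell, $X$ is a proper subset of some $R\in\{Q,Q'\}$. Go to step 5.
4. Query $Q$ and make it a cell. Its nodes store the color of its parent as a *pointer*, or $0$ if $Q$ is the root. Search for a nonempty set $P\cdot e$, with $P$ a cell, that is not itself a cell. If one exists, it is the next candidate. Otherwise print and halt.
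5. While $R$ has a parent, of color $p$, check $X$ and replace $(X,R)$ by $(X\cdot p,R\cdot p)$. If no check fails, the claim shows that this ends with $\emptyset\ne X\subsetneq Z$. Query $Z\setminus X$, set $Z\leftarrow X$, and abandon the attempt.

After an attempt is abandoned, the pointers are cleared and a new attempt begins.

*Traversing the tree.* By the claim, the parent of a cell $Q$ with pointer $p$ is $Q\cdot p$. Conversely, let $P$ be a cell of color $p$. Then $P\cdot e$ is a child of $P$ exactly when one of its nodes has pointer $p$. Indeed, such a node lies in a cell $R$ of color $e$ whose parent $R\cdot p$ meets $P$. Cells are disjoint, so this parent is $P$ and $R=P\cdot e$.

A depth-first traversal therefore needs no stack: after returning from a child of color $e$, it tries color $e+1$. With $k$ cells, it takes $k\Delta^{\mathcal O(1)}$ steps and a constant number of registers. Step 3 uses one traversal, and the search in step 4 uses two nested traversals.

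*The printed word.* When the search fails, the union of the cells is closed under taking neighbors, so it is $V$. For $v\in P$, all neighbors of color $e$ lie in the cell $P\cdot e$, and their number depends only on $P$. The cells thus form an equitable partition. Two nested traversals print its quotient in depth-first order, with $P_1=Z$. This proves part 2.

*Running time.* Consider the run for as long as every nonempty queried set meets $B$. Cells are disjoint and are queried, so an attempt creates at most $|B|$ cells. It therefore takes $|B|^3\Delta^{\mathcal O(1)}$ steps.

Each abandoned attempt queries a nonempty set $Z\setminus X$ or $S(X)$. The sets $Z\setminus X$ are pairwise disjoint, so there are at most $|B|$ of them. Each node lies in at most $\Delta-1$ of the sets $S(X)$, because each one increases the number of colors in its neighborhood. So at most $\Delta|B|$ attempts are abandoned. The total is $|B|^4\Delta^{\mathcal O(1)}$ steps, which proves part 1. ∎

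### Proof of Lemma 2

Write $B_s(X)$ and $\partial_s(X)$ for the sets of nodes at distance at most $s$ and exactly $s$ from $X$. Both are empty if $X$ is. They are computed by repeating $X\leftarrow X\cup N(X)$ a total of $s$ times.

*Counters.* A *ladder with $r$ rungs* consists of nonempty sets $L_i=\partial_i(L_0)$ for $0\le i<r$. Each node of $L_i$ stores $i\bmod3$, flags for the first and last rung, and a constant number of digits in $\{0,\dots,\Delta\}$. These values agree across a rung.

One rung is marked as the *head*. Its nodes announce their residue, their flags, and which of their digits are zero. No other node announces, so the run is consistent. Every node runs a copy of an outer control that is driven only by the announcements. These copies always agree.

The outer control can reset a digit under the head or increment it modulo $\Delta+1$. It can move the head to $L_0$. It can also move the head from $L_i$ to $L_{i+1}$, which consists of the neighbors of $L_i$ with residue $i+1$. It can therefore maintain unary counters up to $r$, and counters in base $\Delta+1$ up to

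$$K=(\Delta+1)^r,$$

at a cost of $\mathcal O(r)$ steps per increment. Nested counters give loops of length $K^{2C_1}$, where we take $C_1$ to be an integer.

*Sparse sets.* Call $X$ *sparse* if $\partial_r(X)\ne\emptyset$. A sparse set is the first rung of a ladder with $r+1$ rungs. By connectivity, a nonempty set is sparse whenever some node is at distance at least $r$ from it. We need two observations.

(i) For $s\ge r$, the set $\partial_s(X)$ is empty or sparse. Indeed, the nodes of $X$ are at distance at least $s$ from it.

(ii) Define $Y\triangleleft H=(Y\setminus B_{2r}(H))\cup H$. If $H$ is empty, this is $Y$. If $H$ is sparse, then so is $Y\triangleleft H$, for every $Y$. Indeed, a node at distance exactly $r$ from $H$ is at distance more than $r$ from $Y\setminus B_{2r}(H)$.

*Phases.* Phase $r$ starts with a ladder of $r$ rungs. For $r=1$, we take $L_0=V$. The phase has four parts.

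1. Reset the simulated query automaton to its initial state. Set $Y_1=Y_2=\emptyset$.
2. Repeat the following $K^{2C_1}$ times. Let $X$ be the set in the simulated query register. Set $Y_1\leftarrow Y_1\triangleleft\partial_K(X)$ and $Y_2\leftarrow Y_2\triangleleft\partial_r(X)$. Then perform one simulated step, in which a node uses the answer "nonempty" exactly if it lies in $B_K(X)$.
3. Remove from $Y_2$ all nodes whose simulated control has halted. Set $Y=Y_2\triangleleft Y_1$.
4. Record the sets $\partial_0(Y),\dots,\partial_r(Y)$ as a new ladder in spare registers. Replace the old ladder by it, and put the head on $Y$.

Wrong answers may make the simulated controls disagree. The simulated transitions remain defined, and the outer control is unaffected.

By (i) and (ii), after part 2 each $Y_i$ is empty if all sets merged into it were empty, and is sparse otherwise. There are three cases.

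- $Y_1$ is sparse. Then $Y$ is sparse by (ii), and phase $r+1$ starts with a valid ladder.
- $Y_1$ is empty and the simulation has not halted. Every queried $X$ had $\partial_K(X)=\emptyset$, so $X=\emptyset$ or $B_K(X)=V$. Thus all answers were right. Apply Lemma 1 to a ball $B=B_r(\{v\})$, which has at most $K$ nodes. Since $(\Delta|B|)^{C_1}\le K^{2C_1}$, some nonempty queried $X$ missed $B$. Then $\partial_r(X)\ne\emptyset$, so $Y=Y_2$ is sparse. Again phase $r+1$ starts with a valid ladder.
- $Y_1$ is empty and the simulation has halted. As before, all answers were right. All nodes leave $Y_2$, so $Y=\emptyset$. There is no head, and the run stops.

If $K\ge n$, every $\partial_K(X)$ is empty, and the simulation halts by Lemma 1 with $B=V$. Hence the last phase has $K\le(\Delta+1)n$. Each phase takes $K^{\mathcal O(1)}$ steps, which gives the time bound. The last phase falls under the third case, and it computes $B_K(X)$ before its first simulated step. This gives the remaining assertions. ∎

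### Proof of Theorem 3

We simulate the automaton of Lemma 2 with local clocks, as in Awerbuch's (1985) synchronizer. Components run independently, so assume that the graph is connected.

A node with clock $\tau$ stores $\tau\bmod3$, its simulated states at times $\tau$ and $\tau-1$, and the announcement at time $\tau-1$. It advances when both of the following hold:

- no neighbor has clock $\tau-1$;
- it announces at time $\tau$ itself, or some neighbor has clock $\tau+1$.

Adjacent clocks differ by at most one, so residues suffice to test these conditions. An advancing node has access to the announcement and to its neighbors' states at time $\tau$. It can therefore perform the correct transition. As the announcement alphabet has constant size, $\mathcal O(1)$ counts suffice.

Suppose that all clocks are at least $\tau$ and some node announces at time $\tau$. One round later, that node has passed $\tau$. Each further round extends this to the neighbors of the nodes that have passed $\tau$. So each simulated step costs at most $n$ rounds. No node passes the time at which the simulated run stops.

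*Node level.* The states of $v$ determine its simulated states. They therefore determine the word printed in the last phase, which starts at the last $\#$, and the row during which $v$ is marked. Fact 1 gives part 1.

*Graph level.* Say that a node *emits* a letter in the round in which it performs a simulated step printing that letter, provided its simulated $Z$-bit is set. It records the letter in a register for that round only. The multiset of states thus shows which letters are emitted in each round.

The final set $Z$ is a cell of an equitable partition, so its nodes always have equal states and emit simultaneously. Let $\rho$ be the round in which they emit the $\#$ of the last phase. At the start of this round, their clocks are at least $K$ past the beginning of that phase. The set $Z$ was queried in that phase, so every node is within distance $K$ of it, and no clock is more than $K$ behind. Hence every node has already entered the last phase.

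From round $\rho$ on, the only emissions are therefore those of the final $Z$. So the letters emitted from the last $\#$ on spell a correct quotient. The multiset of states also gives the order of the graph, and Fact 1 gives part 2. ∎

### Proof of Lemma 3

Put $M=2^a-1$ and $\lambda=(2M+1)\Delta$. We measure weights and scales in units of $2^{b-2}$. All intact weights will be $0$ or $\pm1$, and one flip changes a weight by at most $2$.

Add a register that is always $1$. This register and the message each get a *wide* block of $\mu$ channels, where $\mu$ is the largest multiple of $2M$ not exceeding $m/3$. Each of the other $\ell$ registers gets a *narrow* block of $\nu$ channels, where $\nu$ is the largest even number not exceeding $\mu/(M\ell)$. We may assume $\ell\ge2$. For $m\ge C\Delta$, we have $\mu=\Omega(m)$ and $\nu=\Omega(m/\log\Delta)$.

A bit $y$ is represented by the value $My$ on its whole block. This also defines the input features. Hidden channels are divided into the same blocks. Leftover channels have zero incoming and outgoing weights. Each instruction gets one layer, and each test is preceded by an idle layer.

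A row has *margin* $\Gamma$ if its output is unchanged by any error smaller than $\Gamma A$ in its pre-activation. Here $[0,A]$ is the range of its inputs, with or without faults. Thus $A=A_1=M(\lambda+\Delta)$ in the first matrix and $A=M$ in the second.

*First matrix.* Suppose that a node has bit $y$ in some register and $d$ neighbors with that bit set. The aggregate is then $M(\lambda y+d)$ on the register's block. A hidden channel in a block of size $s$ has scale $\theta=2M\Delta s$.

Normally its row sums the $s$ channels of its own block. The result is at most $\theta/2$ if $y=0$ and at least $(M+\frac12)\theta$ if $y=1$. The output is $My$, with margin $\theta/(2A_1)=\Omega(s)$. We call the row wide or narrow according to its block.

In a test with parameter $j$, the message block uses *counting rows* instead. Each of them sums

$$\mu_j=\Big\lceil\frac{2\Delta\mu}{\lambda+j-1/2}\Big\rceil$$

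channels of that block. We have $\mu/(M+1)\le\mu_j\le\mu$, so $M\mu_j/2\ge\mu/4$. Also

$$\theta\le M\mu_j(\lambda+j-\tfrac12)\le\theta+A_1,$$

and $A_1\le\mu/8$ if $C$ is large enough.

The test is true exactly if $\lambda y+d\ge\lambda+j$. In that case, the pre-activation lies between $\theta+\mu/4$ and $\frac43(\theta+A_1)\le\frac32\theta$. Otherwise it is at most $\theta-\mu/8$. So the output is the test bit, $0$ or $1$, with margin $\mu/(8A_1)=\Omega(\mu/\Delta)$.

*Second matrix.* All scales are $\nu/4$. Every gate has the form $[\alpha_1y_1+\alpha_2y_2+\alpha_0>0]$ with $\alpha_1,\alpha_2\in\{0,\pm1\}$ and $\alpha_0\in\{\pm\frac12,-\frac32\}$. Its rows put weight $\alpha_i$ on $\nu$ channels of the block of $y_i$, and weight $\operatorname{sign}(\alpha_0)$ on $|\alpha_0|\nu$ channels of the constant block. The pre-activation is at least $M\nu/2$ or at most $-M\nu/2$. So the output is correct with margin $\nu/4$. We call these rows narrow. Unchanged narrow registers are copied by such rows.

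When no gate writes to the message, each of its rows sums its block and subtracts $\mu/(2M)$ channels of the constant block. The result is $-\mu/2$ or at least $\mu/2$. Since $M\nu\le\mu$, the output is $0$ or $M$ as required, with margin $\mu/(4M)$. Rows of the constant block simply sum that block. We call both kinds of row wide.

*Faults.* For some constant $0<\gamma\le1$, we may assign the margins

$$\Gamma_{\rm wide}=\gamma\mu,\qquad\Gamma_{\rm narrow}=\gamma\nu,\qquad\Gamma_{\rm count}=\gamma\mu/\Delta .$$

Consider a $t$-attack with

$$t\le\frac{\gamma^2}{32}\min\{\nu^2,\ \mu^2/\Delta\}.$$

The right-hand side is $\Omega(m^2/\Delta)$, because $\log^2\Delta=\mathcal O(\Delta)$.

Call a row, and its output channel, *bad* if it has at least $\Gamma/4$ flipped bits. This depends only on the attack. Each matrix has at most $4t/\Gamma$ bad rows of each type. A row *reads* the channels on which its intact weights are nonzero. Every row reads at most $\Gamma/2$ bad channels:

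- A narrow row reads only outputs of narrow and wide rows. At most $8t/(\gamma\nu)\le\gamma\nu/4$ of them are bad.
- A counting row reads only outputs of wide rows, because of the idle layer. At most $4t/(\gamma\mu)\le\gamma\mu/(8\Delta)$ of them are bad.
- A wide row reads at most $8t/(\gamma\nu)+4t\Delta/(\gamma\mu)\le3\gamma\mu/8$ bad channels.

We show by induction that every block channel that is not bad is correct at every node. This holds for the input features. It is preserved by aggregation, since the bad channels are the same at all nodes. Consider a row that is not bad. Let $\mathbf w,\mathbf z$ be its intact weights and inputs, and $\mathbf w',\mathbf z'$ the actual ones. Then

$$|\langle\mathbf w',\mathbf z'\rangle-\langle\mathbf w,\mathbf z\rangle|\le|\langle\mathbf w'-\mathbf w,\mathbf z'\rangle|+|\langle\mathbf w,\mathbf z'-\mathbf z\rangle|<2\cdot\frac\Gamma4A+\frac\Gamma2A=\Gamma A .$$

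Its output is therefore correct. Finally, each output block has at most $4t/(\gamma\nu)\le\nu/8$ bad channels. ∎

### Proof of Theorem 1

We write one step of the automaton of Theorem 3 as a program. The current and next states occupy $\mathcal O(\log\Delta)$ registers. Membership in any set of states can be computed from its disjunctive normal form, with $\Delta^{\mathcal O(1)}$ gates and $\mathcal O(1)$ scratch registers.

For a stored set $X$, every node can decide whether it has exactly $j$ neighbors in $X$. Nodes in $X$ use the tests for $j$ and $j+1$ with message $X$; the cases $0$ and $\Delta+1$ are trivial. Nodes outside $X$ decide whether, for some $d\le\Delta$, they have exactly $d$ neighbors in $V$ and exactly $d-j$ in $V\setminus X$. They use the messages $V$ and $V\setminus X$ for this.

The program runs through all states $s$ and all tuples of values of the $\mathcal O(1)$ counts used in state $s$. For each, it computes the indicator of being in state $s$, compares the counts, and writes the next state where everything matches. Finally it copies the next state to the current one. The program has length $\Delta^{\mathcal O(1)}$.

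Repeat this program forever and apply Lemma 3. After any attack, fixed coordinates of $\mathbf h_v$ hold $2^a-1$ times the indicator of each state at each time. At depth $(n\Delta)^{\mathcal O(1)}$, equal node embeddings therefore imply equal states up to the time $T$ of Theorem 3. Likewise, equal graph embeddings imply equal multisets of states. Theorem 3 gives WL-equivalence in both cases. The converse holds because the attacked network is still a deterministic message-passing network. ∎

### Proof of Theorem 2

We attack the layers in order. Suppose that all nodes of both graphs enter a layer with the same vector $\mathbf h$, as they do initially. The aggregates are $\alpha\mathbf h$ and $(\alpha-1)\mathbf h$, where $\alpha=\lambda+\Delta\ge\Delta$. It suffices to make each row of the first matrix give the same activation on both.

Let $\ell=\lceil m/(\Delta-1)\rceil$. We do this by zeroing at most $2q\ell$ weights per row, at a cost of at most $b$ flips each. If $m\le2q\ell$, zero the whole row.

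Otherwise, consider the $2q\ell$ terms $w_ih_i$ of largest absolute value. At least $q\ell$ of them are nonnegative, or at least $q\ell$ are nonpositive. By symmetry, assume the former. Zero all $2q\ell$ weights. Then consider restoring the nonnegative terms in increasing order, in groups of $\ell$. For $0\le j<q$, let $s_j$ be the inner product of the row with $\mathbf h$ after $j$ groups are restored.

Let $\tau$ be the smallest term in group $j+1$. Every term of $s_j$ has absolute value at most $\tau$, so $|s_j|\le m\tau$. Hence

$$s_{j+1}-s_j\ge\ell\tau\ge|s_j|/(\alpha-1).$$

Let $I_j$ be the closed interval with endpoints $(\alpha-1)s_j$ and $\alpha s_j$. It has length $|s_j|$. The function $s\mapsto\min\{(\alpha-1)s,\alpha s\}$ has slope at least $\alpha-1$, so

$$\min I_{j+1}\ge\min I_j+|s_j|=\max I_j .$$

If the activation were nonconstant on each of $I_0,\dots,I_{q-1}$, it would need at least $q+1$ steps. It is therefore constant on some $I_j$, and we use the corresponding row.

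All nodes again leave the layer with the same vector. Both graphs have $2\Delta$ nodes, so their sums agree as well. ∎

### Proof of Corollary 1

Keep a copy of the initial state in spare registers. For each node $u$ of $D$ with target $1$, restart the automaton of Theorem 3 and run it for $T$ steps. One extra register records whether a node's state has agreed so far with that of $u$, whose states are written into the program. After the run, OR this register into an output register. By Theorem 3, the output register ends up equal to the target. Apply Lemma 3 and vote over its block. ∎

### Proof of Proposition 1

Take a path $v_1,\dots,v_{2k}$ with all labels equal. Attach a leaf to $v_1$ and a pendant path of length two to $v_{2k}$. Choose a perfect matching of $\{v_1,\dots,v_{2k}\}$, and join each matched pair through a new node. This gives $(2k-1)!!=2^{\Omega(n\log n)}$ graphs in $\mathcal G_3$ of order $n=3k+3$.

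The nodes of degree three are exactly the $v_i$, and $v_1$ is the only one adjacent to a leaf. Hence the WL colors of $v_i$ determine $i$ and the index of its partner. The WL colors of $v_1$ therefore determine the whole matching.

On $n$ nodes, the network has at most $P=2^{\mathcal O(n)}$ configurations, counting its position in the block. Its sequence of layer sums is periodic from index $P$ on, with period at most $P$. All such sequences lie in a rational vector space of dimension at most $m(P+P^2)=2^{\mathcal O(n)}$.

For large $k$, the sequences of our graphs therefore satisfy a nontrivial integer linear relation whose coefficients sum to zero. Form one disjoint union from the positive coefficients and another from the negative ones. Their graph embeddings agree at every depth. They use different matchings, so WL distinguishes them. ∎
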